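\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{A Direct Approach for a Dividend Maximization Problem\\
with Ornstein--Uhlenbeck Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short, self-contained proof of the verification theorem of Eisenberg,
Kremsner and Steinicke. In their model, dividends are paid at a bounded rate up to a
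fixed time, ruin is disregarded, the final surplus is paid out, and discounting
follows an independent Ornstein--Uhlenbeck rate. One conditional expectation reduces
the problem to a pointwise maximization, which gives the optimal strategy and the
value function. One Gaussian estimate and the Markov property then show that the value
function is a classical solution of the HJB equation. The same conditioning gives an
optimal strategy for their strategy-independent random horizon, provided the long-term
yield is positive.
\end{abstract}

\noindent\textbf{Key words:} dividends, optimal control, Vasicek model, zero-coupon
bond, Hamilton--Jacobi--Bellman equation

\smallskip
\noindent\textit{2020 Mathematics Subject Classification:} Primary 93E20; Secondary
49L20, 60H30

\section{Introduction}
Since De Finetti \cite{definetti}, an insurance portfolio has often been valued by the
expected discounted dividends it can deliver. For a Brownian surplus and a constant
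interest rate the optimal payout is known explicitly, see \cite{asmussen}. A random
interest rate adds a state variable. If payments end at ruin, one is then led to
viscosity solutions, as in \cite{eisenberg} for an Ornstein--Uhlenbeck rate, or to a
free boundary problem, as in \cite{bandini} for a Cox--Ingersoll--Ross rate.

Eisenberg, Kremsner and Steinicke \cite{EKS} found an explicitly solvable variant.
They keep the Ornstein--Uhlenbeck rate and a bounded dividend rate, replace ruin by a
fixed horizon $T$, and add the discounted final surplus to the return. Their main
result, \cite[Theorem 2.11]{EKS}, gives a formula for the value function, states that
it solves the Hamilton--Jacobi--Bellman (HJB) equation, and shows that it is optimal
to pay at the maximal rate exactly when the interest rate exceeds an explicit curve
$\alpha$.

The only earlier arguments known to us are the two in \cite{EKS}. The first guesses
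the strategy and computes its return from a tabulated conditional Laplace transform.
It then differentiates the resulting double integral in time and space, recombines the
terms using partial differential equations for the bond price and for a Gaussian
kernel, and concludes by a verification argument. The second uses the stochastic
maximum principle and a backward stochastic differential equation (BSDE). It recovers
the strategy, but does not treat the formula for the value function or the HJB
equation.

This note proves all three assertions, in the opposite order. We first compute the
return of \emph{every} strategy, in a form from which the maximum can be read off.
Hence no verification argument and no maximum principle is needed. The HJB equation
comes last. It requires only a bound on two derivatives in the interest rate, because
the Markov property then supplies the time derivative together with its value. We
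never differentiate the explicit formula in time, and we use no differential equation
for the bond price or the kernel. Nor do we invoke regularity theorems for
Feynman--Kac functionals, for which see e.g.\ \cite{ruf}. The positivity condition in
\cite[Assumption 2.2]{EKS} is not needed for the fixed horizon.

The individual tools are classical, and our contribution is the route. The bond price
is Vasicek's \cite{vasicek}, and Lemma \ref{lem:gauss} is the forward-measure
computation behind Jamshidian's bond option formula \cite{jamshidian}. Lemma
\ref{lem:return} is what the concavity proof of the sufficient maximum principle, see
\cite[Section 6.4.2]{pham}, reduces to for an affine problem. Its weight is the
switching function of \cite[Section 2.2]{EKS}, and the same conditioning is applied to
the candidate strategy in \cite[Lemma 2.8]{EKS}. The cancellation in Lemma
\ref{lem:smooth} is the usual one for heat potentials \cite[Chapter 1]{friedman}. The
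last step adapts the textbook derivation of Kolmogorov's backward equation, compare
\cite[Chapter 8]{oksendal}.

Section \ref{sec:fixed} contains the complete proof. Section \ref{sec:random} is a
by-product and concerns the random horizon of \cite{EKS}.

\section{Optimal Dividends with a Fixed Time Horizon}\label{sec:fixed}
Let $W$ and $B$ be independent standard Brownian motions with joint augmented
filtration $\{\mF_s\}$. Fix $a,\delta,\xi,T>0$ and $b,\mu,\sigma\in\R$. The set
$\mathfrak A$ of admissible strategies consists of the measurable, adapted processes
$c$ with values in $[0,\xi]$. Started from $(r,x)\in\R^2$ at time $t\in[0,T]$, the
interest rate and the surplus are given by
\[
\md r_s=a(b-r_s)\md s+\delta\md B_s,\quad r_t=r,\qquad
X^c_s=x+\int_t^s(\mu-c_u)\md u+\sigma(W_s-W_t).
\]
Put $U_t^s:=\int_t^s r_u\md u$. We write $\E_{t,r}$ to indicate the starting point of
the rate, and abbreviate $\E_r:=\E_{0,r}$ and $U_s:=U_0^s$. The return function and
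the value function are
\[
V^c(t,r,x):=\E_{t,r}\Big[\int_t^T e^{-U_t^s}c_s\md s+e^{-U_t^T}X^c_T\Big],
\qquad V:=\sup_{c\in\mathfrak A}V^c .
\]
With $\mD f:=a(b-r)f_r+\frac{\delta^2}{2}f_{rr}-rf$, the HJB equation reads
\begin{equation}\label{hjb}
V_t+\mD V+\mu V_x+\frac{\sigma^2}{2}V_{xx}+\sup_{0\le c\le\xi}c\,(1-V_x)=0,
\qquad V(T,r,x)=x .
\end{equation}

\subsection{Properties of the discount factor}
Let $\tilde b:=b-\frac{\delta^2}{2a^2}$ and $A(u):=(1-e^{-au})/a$ for $u\ge0$, so that
$0\le A\le 1/a$ and $A'=1-aA$. Define
\begin{equation}\label{M}
M(u,r):=\exp\Big\{-\tilde b u+(\tilde b-r)A(u)-\frac{\delta^2}{4a}A(u)^2\Big\}.
\end{equation}
For $u>0$, let $\varphi(\cdot,u,r)$ be the normal density with mean and variance
\begin{equation}\label{phi}
\Delta(u,r):=b+(r-b)e^{-au}-\frac{\delta^2}{2}A(u)^2,\qquad
\Sigma(u)^2:=\frac{\delta^2}{2a}\big(1-e^{-2au}\big).
\end{equation}
Finally, let $\alpha(T):=0$ and, for $t<T$,
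\begin{equation}\label{alpha}
\alpha(t):=\tilde b\Big(1-\frac{T-t}{A(T-t)}\Big)-\frac{\delta^2}{4a}A(T-t),
\quad\text{so that}\quad M(T-t,r)=e^{-A(T-t)(r-\alpha(t))}.
\end{equation}
These are the functions $M$, $\varphi$ and $\alpha$ of \cite{EKS}.

\begin{Lemma}\label{lem:gauss}
For $u>0$ and every bounded Borel function $f$,
\[
\E_r\big[e^{-U_u}f(r_u)\big]=M(u,r)\int_\R f(z)\varphi(z,u,r)\md z .
\]
In particular, $\E_r[e^{-U_u}]=M(u,r)$.
\end{Lemma}
\begin{proof}
Solving the linear equation for the rate and using $aU_u=r-r_u+abu+\delta B_u$ gives
\begin{equation}\label{sol}
\begin{aligned}
r_u&=b+(r-b)A'(u)+\delta\int_0^uA'(u-y)\md B_y,\\
U_u&=bu+(r-b)A(u)+\delta\int_0^uA(u-y)\md B_y .
\end{aligned}
\end{equation}
So $(r_u,U_u)$ is Gaussian, with $\Var r_u=\Sigma(u)^2$,
$\Cov(r_u,U_u)=\delta^2\int_0^uAA'=\frac{\delta^2}{2}A(u)^2$ and
$\Var U_u=\delta^2\int_0^uA^2=\frac{\delta^2}{a^2}(u-A(u))-\frac{\delta^2}{2a}A(u)^2$.
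For $\eta\in\R$ it follows that
\[
\E_r\big[e^{-U_u+\eta r_u}\big]
=e^{-\E_rU_u+\frac12\Var U_u}\,e^{\eta(\E_rr_u-\Cov(r_u,U_u))+\frac12\eta^2\Var r_u}
=M(u,r)\,e^{\eta\Delta(u,r)+\frac12\eta^2\Sigma(u)^2}.
\]
Thus $e^{-U_u}/M(u,r)$ is the density of a probability measure, under which $r_u$ has
the moment generating function of $\varphi(\cdot,u,r)$.
\end{proof}

By the Markov property we obtain, for $t\le s\le T$,
\begin{equation}\label{bond}
\E_{t,r}\big[e^{-U_t^T}\,\big|\,\mF_s\big]=e^{-U_t^s}M(T-s,r_s).
\end{equation}

\subsection{The return of an arbitrary strategy}
\begin{Lemma}\label{lem:return}
For every $c\in\mathfrak A$,
\begin{equation}\label{return}
V^c(t,r,x)=\big(x+\mu(T-t)\big)M(T-t,r)
+\E_{t,r}\Big[\int_t^Te^{-U_t^s}\,c_s\big(1-M(T-s,r_s)\big)\md s\Big].
\end{equation}
\end{Lemma}
\begin{proof}
Insert $X_T^c=x+\mu(T-t)+\sigma(W_T-W_t)-\int_t^Tc_s\md s$ into $V^c$. The Brownian
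term contributes zero, because $W$ is independent of $U_t^T$. Since $c_s$ is bounded
and $\mF_s$-measurable, \eqref{bond} gives
$\E_{t,r}[e^{-U_t^T}c_s]=\E_{t,r}[e^{-U_t^s}M(T-s,r_s)c_s]$. Integrate over $s$ and
use Fubini's theorem.
\end{proof}

The rate does not depend on $c$, and by \eqref{alpha} the factor $1-M(T-s,r_s)$ has
the sign of $r_s-\alpha(s)$ for $s<T$. So the admissible strategy
$c_s^*:=\xi\one_{[r_s>\alpha(s)]}$ maximizes the integrand in \eqref{return} at every
time and on every path. Therefore
\begin{equation}\label{value}
V(t,r,x)=V^{c^*}(t,r,x)=\big(x+\mu(T-t)\big)M(T-t,r)+\xi\gamma(t,r),
\end{equation}
where, with $h(s,z):=\big(1-M(T-s,z)\big)^+$ and by Lemma \ref{lem:gauss},
\begin{equation}\label{gamma}
\gamma(t,r):=\E_{t,r}\Big[\int_t^Te^{-U_t^s}h(s,r_s)\md s\Big]
=\int_0^{T-t}M(u,r)\int_\R h(t+u,z)\varphi(z,u,r)\md z\md u .
\end{equation}
This solves the control problem. Only the HJB equation remains.

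\subsection{Properties of the function $\gamma$}
Below, $K$ denotes constants that may change from line to line.

\begin{Lemma}\label{lem:smooth}
On $[0,T]\times\R$, the functions $\gamma$, $\gamma_r$ and $\gamma_{rr}$ exist, are
jointly continuous, and are bounded in absolute value by $Ke^{|r|/a}$.
\end{Lemma}
\begin{proof}
Set $h(s,\cdot):=0$ for $s>T$. As $M(0,\cdot)=1$, the function $h$ is continuous, and
$0\le h\le1$. By \eqref{alpha} it is $\frac1a$-Lipschitz in $z$, since
$y\mapsto(1-e^{-y})^+$ is $1$-Lipschitz. Write $\psi(u,t,r)$ for the inner integral in
\eqref{gamma}, so that $\gamma(t,r)=\int_0^TM(u,r)\psi(u,t,r)\md u$.

Fix $u>0$, let $N$ be standard normal, and put
$(H_0,H_1,H_2):=(1,N,N^2-1)$ and $\lambda:=e^{-au}/\Sigma(u)$. Since $h$ is bounded,
we may differentiate the normal density under the integral:
\[
\partial_r^k\psi=\lambda^k\,\E\big[h(t+u,\Delta+\Sigma N)\,H_k\big],\qquad k=0,1,2 .
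\]
These expressions are continuous in $(t,r)$. For $k=1,2$ we have $\E H_k=0$, so we may
subtract the constant $h(t+u,\Delta)$ from $h$. The Lipschitz bound, the
Cauchy--Schwarz inequality and $\lambda\Sigma\le1$ then give
\[
|\partial_r^k\psi|\le\lambda^k\,\frac{\Sigma}{a}\,\E|NH_k|
\le\frac{\sqrt2}{a}\,\lambda^{k-1},\qquad k=1,2 .
\]
Here $\lambda^{-2}=\frac{\delta^2}{2a}(e^{2au}-1)\ge\delta^2u$. Moreover,
$0\le\psi\le1$, and $|\partial_r^kM|=A^kM\le Ke^{|r|/a}$ for $u\le T$ and $k\le2$.
Hence $M\psi$ and its first two $r$-derivatives are bounded by $Ke^{|r|/a}u^{-1/2}$.
This is integrable over $u\in(0,T]$, and dominated convergence gives all the claims.
\end{proof}

We can now prove \cite[Theorem 2.11]{EKS}, with no condition on the sign of
$\tilde b$.

\begin{Theorem}\label{thm}
With $M$, $\varphi$ and $\alpha$ from \eqref{M}--\eqref{alpha}, the value function is
\begin{align*}
V(t,r,x)&=xM(T-t,r)+\mu(T-t)M(T-t,r)\\
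&\quad+\xi\int_0^{T-t}\int_{\alpha(t+u)}^\infty
M(u,r)\big(1-M(T-t-u,z)\big)\varphi(z,u,r)\md z\md u .
\end{align*}
It belongs to $\mathcal C^{1,2}([0,T]\times\R^2)$ and solves the HJB equation
\eqref{hjb}. The strategy $c_s^*=\xi\one_{[r_s>\alpha(s)]}$ is optimal.
\end{Theorem}
\begin{proof}
The formula, the terminal condition and the optimality of $c^*$ follow from
\eqref{value}, \eqref{gamma} and \eqref{alpha}. In particular, $V_x=M(T-t,r)$ is
smooth and $V_{xx}=0$. The last three terms of \eqref{hjb} therefore add up to
\[
g(t,r):=\mu M(T-t,r)+\xi h(t,r).
\]
Fix $x$ and write $w(t,r):=V(t,r,x)$. By \eqref{M} and Lemma \ref{lem:smooth}, the
functions $g,w,w_r,w_{rr}$ are continuous and bounded by $Ke^{|r|/a}$. It remains to
show that $w_t$ exists and equals the continuous function $-(g+\mD w)$.

By \eqref{bond} we have $\E_{t,r}[e^{-U_t^s}M(T-s,r_s)]=M(T-t,r)$, so \eqref{value}
can be written as
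\[
w(t,r)=\E_{t,r}\Big[\int_t^Te^{-U_t^s}g(s,r_s)\md s+xe^{-U_t^T}\Big].
\]
Let $0<\varepsilon\le t\le T$. Use this formula at time $t-\varepsilon$, apply the
Markov property at time $t$, and shift the initial time to $0$:
\[
w(t-\varepsilon,r)=\E_r\Big[\int_0^\varepsilon e^{-U_u}g(t-\varepsilon+u,r_u)\md u
+e^{-U_\varepsilon}w(t,r_\varepsilon)\Big].
\]
Now apply It\^o's formula to $u\mapsto e^{-U_u}w(t,r_u)$. As $t$ is frozen, only
derivatives in $r$ are needed, and we get
\begin{equation}\label{quotient}
\frac{w(t-\varepsilon,r)-w(t,r)}{\varepsilon}
=\E_r\Big[\frac1\varepsilon\int_0^\varepsilon e^{-U_u}
\big\{g(t-\varepsilon+u,r_u)+\mD w(t,r_u)\big\}\md u\Big].
\end{equation}
To justify dropping the stochastic integral, let $R:=\sup_{u\le T}|r_u|$. Integration
by parts in \eqref{sol} gives $R\le|r|+|b|+2\delta\sup_{u\le T}|B_u|$, so $R$ has all
exponential moments by the reflection principle. The stochastic integrand
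$\delta e^{-U_u}w_r(t,r_u)$ is bounded by $Ke^{KR}$, so its integral has mean zero.

The integrand in \eqref{quotient} is also bounded by $Ke^{KR}$. By dominated
convergence, the right-hand side tends to $(g+\mD w)(t,r)$ as
$\varepsilon\downarrow0$. Thus the continuous function
$t\mapsto w(t,r)+\int_0^t(g+\mD w)(s,r)\md s$ has left derivative zero everywhere on
$(0,T]$. It is therefore constant, which gives $w_t=-(g+\mD w)$ on $[0,T]\times\R$.
\end{proof}

Formula \eqref{return} also explains the result economically. A unit paid at time $s$
is worth $1$. A unit retained is paid at $T$, so it is worth the bond price
$M(T-s,r_s)$. Since ruin is disregarded, no payment restricts a later one, and the
company picks the larger amount at each instant. The right to choose is a put option
with strike $1$ on the bond, and $\gamma$ is the integral of the prices of these puts
over their expiry dates.

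\section{Optimal Dividends with a Strategy-Independent Random Horizon}
\label{sec:random}
The argument of Lemma \ref{lem:return} also applies to the second model of \cite{EKS}.
As there, we now assume $\tilde b>0$, i.e.\ a positive long-term yield. Let
$\sigma>0$, $0\le\zeta\le\mu$ and $l<x$. All processes start at time $0$, and the
horizon $\tau$ is the first zero of
\[
Z_s:=z+(\mu-\zeta)s+\sigma W_s,\qquad z:=x-l>0 .
\]
We write $\tau^z$ when the starting point matters, and define
\[
V^c:=\E_r\Big[\int_0^\tau e^{-U_s}c_s\md s+e^{-U_\tau}X^c_\tau\one_{[\tau<\infty]}\Big],
\qquad \phi(r,z):=\E\big[M(\tau^z,r)\one_{[\tau^z<\infty]}\big].
\]

\begin{Proposition}
Under these assumptions, for each $z>0$ there is a unique $\beta(z)\in\R$ with
$\phi(\beta(z),z)=1$. The strategy $c_s^*=\xi\one_{[r_s>\beta(Z_s)]}$, $s<\tau$, is
optimal.
\end{Proposition}
\begin{proof}
By \eqref{M}, $M(u,r)\le e^{-\tilde bu+|\tilde b-r|/a}$. For $u>0$, the function
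$M(u,\cdot)$ decreases strictly and continuously from $\infty$ to $0$. Also,
$\tau^z>0$, and $\tau^z<\infty$ with positive probability. By dominated and monotone
convergence, $\phi(\cdot,z)$ decreases strictly and continuously from $\infty$ to $0$
as well. So $\beta(z)$ exists and is unique, and $\phi(r,z)<1$ exactly when
$r>\beta(z)$.

On $[\tau<\infty]$ we have $X^c_\tau=l+\zeta\tau-\int_0^\tau c_s\md s$. Since $\tau$
is independent of $B$, the bound on $M$ shows that $\int_0^\infty e^{-U_s}\md s$ and
$(1+\tau)e^{-U_\tau}\one_{[\tau<\infty]}$ are integrable. Independence and the Markov
property of $(r_s,Z_s)$ give
\[
\E_r\big[e^{-U_\tau}\one_{[\tau<\infty]}\,\big|\,\mF_s\big]=e^{-U_s}\phi(r_s,Z_s)
\quad\text{on }[s<\tau].
\]
Multiply by $c_s\one_{[s<\tau]}$, take expectations and integrate over $s$. With $V^0$
the return of $c\equiv0$, this yields
\[
V^c=V^0+\E_r\Big[\int_0^\tau e^{-U_s}c_s\big(1-\phi(r_s,Z_s)\big)\md s\Big],
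\]
and $c^*$ maximizes the integrand pointwise.
\end{proof}

\begin{Remark}
The threshold $\beta$ is one for the interest rate. We make no claim about the
threshold for the surplus sought in \cite[Section 3.1]{EKS}, or about the HJB equation
of this second model. Our criterion also differs from the formula in
\cite[Section 3.2.1]{EKS}, which uses the density of $\tau$ seen from time $0$ and
does not involve the current value $Z_s$.
\end{Remark}

\begin{thebibliography}{99}
\bibitem{asmussen} S.~Asmussen and M.~Taksar. Controlled diffusion models for optimal
dividend pay-out. \emph{Insurance Math. Econom.} 20 (1997), 1--15.

\bibitem{bandini} E.~Bandini, T.~De Angelis, G.~Ferrari and F.~Gozzi. Optimal dividend
payout under stochastic discounting. \emph{Math. Finance} 32 (2022), 627--677.

\bibitem{definetti} B.~De Finetti. Su un'impostazione alternativa della teoria
collettiva del rischio. \emph{Transactions of the XVth International Congress of
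Actuaries} 2 (1957), 433--443.

\bibitem{eisenberg} J.~Eisenberg. Optimal dividends under a stochastic interest rate.
\emph{Insurance Math. Econom.} 65 (2015), 259--266.

\bibitem{EKS} J.~Eisenberg, S.~Kremsner and A.~Steinicke. Two approaches for a
dividend maximization problem under an Ornstein-Uhlenbeck interest rate.
arXiv:2108.00234 (2021). Citations refer to the version dated July 2021.

\bibitem{friedman} A.~Friedman. \emph{Partial Differential Equations of Parabolic
Type}. Prentice-Hall, 1964.

\bibitem{jamshidian} F.~Jamshidian. An exact bond option formula. \emph{J. Finance} 44
(1989), 205--209.

\bibitem{oksendal} B.~{\O}ksendal. \emph{Stochastic Differential Equations}, 6th
edition. Springer, 2003.

\bibitem{pham} H.~Pham. \emph{Continuous-time Stochastic Control and Optimization with
Financial Applications}. Springer, 2009.

\bibitem{ruf} J.~Ruf. One-dimensional Feynman--Kac regularity under the
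Engelbert--Schmidt conditions. arXiv:2608.29854 (2026).

\bibitem{vasicek} O.~Vasicek. An equilibrium characterization of the term structure.
\emph{J. Financial Econom.} 5 (1977), 177--188.
\end{thebibliography}

\end{document}
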